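# A Short Proof of the Existence and Uniqueness Theorem for Transformations of Causal Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buchholz, Park and Schölkopf showed that a transformation of causal spaces essentially determines the causal structure on its image, that this structure exists for surjective deterministic maps under a measurability condition, and that perfect abstractions persist under interventions. We give a simpler proof of these results by treating causal kernels as projections on bounded functions. Rigidity becomes the vanishing of a square, existence becomes the restriction of a projection to an invariant subspace, and an intervention becomes a product of two projections. No assumption is added. The same viewpoint gives short proofs of all their other lemmas, and shows that sources are preserved by every causal transformation, including stochastic ones.

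## 1 Introduction

A system can usually be modelled at several resolutions, and a theory of causality should say when two such models agree about the effects of interventions. For the *causal spaces* of Park et al. (2023), this is done by the *causal transformations* of Buchholz, Park and Schölkopf (2024), whose paper we cite as BPS.

The results of BPS are all labelled as lemmas. We take as their main theorem the three that say how a map determines the causal structure of its target: rigidity (Lemma 6.4), existence and uniqueness along surjective maps (Lemma 6.5), and compatibility with interventions (Lemma 6.6). These form Theorem 4.1 below. We also reprove every other lemma of BPS. One quantifier in their Lemma 6.4 is too wide as printed. We use the range treated in their proof, and Example 4.2 shows that the wider statement is false.

The simplification comes from two observations. First, the second axiom of causal spaces says only that a causal kernel acts as the identity on the variables intervened on. Second, the integral that defines an intervention is a composition of two kernels of this kind. The proofs then need only the textbook facts listed in Appendix A, and no earlier result on causal spaces.

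### 1.1 Related Works

For structural causal models (SCMs), the requirement that abstraction and intervention commute was studied by Rubenstein et al. (2017) and Beckers and Halpern (2019). Rischel and Weichwald (2021), Englberger and Dhami (2025) and Lorenz and Tull (2026) express it through commuting diagrams, and our treatment of interventions and compositions is in that spirit. Causal spaces have since been extended to counterfactuals (Park et al., 2026). We know of no proof of the results considered here other than that of BPS.

Our tools are classical. The kernels we use are called *proper* in the theory of conditional distributions (Blackwell and Ryll-Nardzewski, 1963). Lemma 3.1, and the description of conditional probabilities by invariance used for Lemma 6.5, are standard for Gibbs specifications (Georgii, 2011, Chapter 1). Lemma 3.3 is a form of the lumpability criterion for Markov kernels (Kemeny and Snell, 1983, Theorem 6.3.2; Dynkin, 1965), and interventional consistency is an intertwining relation, as in Rogers and Pitman (1981). Our contribution is to reduce the theory of BPS to these ideas.

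### 1.2 Paper Organisation

Section 2 fixes the definitions and Section 3 gives three elementary lemmas. Section 4 states the main theorem, and Section 5 compares its proof with the original. Section 6 covers the remaining results of BPS. Complete proofs are in Appendix B.

## 2 Preliminaries & Notations

All kernels are probability kernels. We write $b\mathscr F$ for the bounded $\mathscr F$-measurable real functions. A kernel $K$ from $\mathscr G$ into $\mathscr F$ maps $b\mathscr F$ to $b\mathscr G$ by
$$Kh(\omega)=\int K(\omega,d\eta)\,h(\eta).$$
Juxtaposition denotes composition, so $KLh=K(Lh)$. For a measure $\mathbb P$ we write $\mathbb Ph=\int h\,d\mathbb P$. Identities between functions hold everywhere unless stated otherwise.

On a product $(\Omega,\mathscr H)=\otimes_{t\in T}(E_t,\mathscr E_t)$, the coordinates in $S\subseteq T$ generate a $\sigma$-algebra $\mathscr H_S$. We identify it with the product $\sigma$-algebra on $\Omega_S=\times_{t\in S}E_t$. The index set and the factors are arbitrary.

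**Definition 2.1** (Causal Spaces; Park et al., 2023). A *causal space* $\mathscr C=(\Omega,\mathscr H,\mathbb P,\mathbb K)$ consists of such a product, a probability measure $\mathbb P$, and a *causal mechanism* $\mathbb K=(K_S)_{S\subseteq T}$. Here $K_S$ is a kernel from $\mathscr H_S$ into $\mathscr H$, and for all $\omega$:

- (C1) $K_\emptyset(\omega,\cdot)=\mathbb P$;
- (C2) $K_S(\omega,B\cap A)=\mathbf 1_B(\omega)K_S(\omega,A)$ for $B\in\mathscr H_S$ and $A\in\mathscr H$.

**Definition 2.2** (Interventions; Park et al., 2023). Let $U\subseteq T$, let $\mathbb Q$ be a probability measure on $\mathscr H_U$, and let $\mathbb L=(L_S)_{S\subseteq U}$ be a causal mechanism on $(\Omega,\mathscr H_U,\mathbb Q)$. The intervened space $\mathscr C^{\mathrm{do}(U,\mathbb Q,\mathbb L)}$ has measure $\mathbb QK_U$ and kernels
$$K^{\mathrm{do}}_S(\omega,A)=\int L_{S\cap U}(\omega,d\eta_U)\,K_{S\cup U}\big((\omega_{S\setminus U},\eta_U),A\big).$$

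**Definition 2.3** (Causal Effects and Sources; Park et al., 2023). Let $U,V\subseteq T$.

- $\mathscr H_U$ has *no causal effect* on $\mathscr H_V$ if $K_S\mathbf 1_A=K_{S\setminus U}\mathbf 1_A$ for all $S\subseteq T$ and $A\in\mathscr H_V$.
- It has an *active causal effect* on $\mathscr H_V$ if $K_U(\omega,A)\ne\mathbb P(A)$ for some $\omega$ and some $A\in\mathscr H_V$.
- It is a *source* of $\mathscr H_V$ if $K_U\mathbf 1_A$ is a version of $\mathbb P(A\mid\mathscr H_U)$ for every $A\in\mathscr H_V$. When $V=T$, it is a *global source*.

Superscripts distinguish different spaces. Given $\rho:T^1\to T^2$, we abbreviate
$$R=\rho(T^1),\qquad S'=\rho^{-1}(S).$$
The operation $S\mapsto S'$ preserves unions, intersections and differences.

**Definition 2.4** (Causal Transformations; BPS). Let $\kappa$ be a kernel from $\mathscr H^1$ into $\mathscr H^2$. The pair $(\kappa,\rho)$ is *admissible* if $\kappa$ maps $b\mathscr H^2_S$ into $b\mathscr H^1_{S'}$ for every $S\subseteq R$. An admissible pair is a *causal transformation* $\mathscr C^1\to\mathscr C^2$ if
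$$\mathbb P^1\kappa=\mathbb P^2, \tag{1}$$
$$K^1_{S'}\,\kappa h=\kappa\,K^2_Sh\qquad\text{for all }S\subseteq R,\ h\in b\mathscr H^2_R. \tag{2}$$

BPS state these conditions for indicator functions, which is equivalent by fact (F1) of Appendix A. If $\rho$ is surjective, then (1) is the case $S=\emptyset$ of (2).

A measurable map $f:\Omega^1\to\Omega^2$ gives the kernel $\kappa h=h\circ f$. We then write $(f,\rho)$ for the pair. Admissibility becomes $f^{-1}(\mathscr H^2_S)\subseteq\mathscr H^1_{S'}$, and (2) becomes
$$K^1_{S'}(\omega,f^{-1}A)=K^2_S(f(\omega),A). \tag{3}$$
A causal transformation $(f,\rho)$ with $f$ and $\rho$ both surjective is a *perfect abstraction*.

## 3 Causal Kernels as Projections

Let $\mathscr G\subseteq\mathscr F$ be $\sigma$-algebras on the same set. A kernel $K$ from $\mathscr G$ into $\mathscr F$ is *proper* if $K(\omega,\cdot)=\delta_\omega$ on $\mathscr G$ for every $\omega$. In other words, $K$ is a projection of $b\mathscr F$ onto $b\mathscr G$.

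**Lemma 3.1** (Proper Kernels). *If $K$ is proper, then*
$$K(gh)=g\,Kh\qquad\text{for all }g\in b\mathscr G,\ h\in b\mathscr F. \tag{4}$$
*A kernel $K_S$ from $\mathscr H_S$ into $\mathscr H$ satisfies (C2) if and only if it is proper.*

An intervention first sets the variables in $S\cup U$ and then lets the system respond. In the setting of Definition 2.2, the first step is the product kernel $M_S$ from $\mathscr H_S$ into $\mathscr H_{S\cup U}$ given by
$$M_S(\omega,\cdot)=\delta_{\omega_{S\setminus U}}\otimes L_{S\cap U}(\omega,\cdot). \tag{5}$$

**Lemma 3.2** (Interventions as Compositions). *We have $K^{\mathrm{do}}_S=M_SK_{S\cup U}$, and the intervened space is a causal space.*

The second assertion recovers Theorem 2.6 of Park et al. (2023). The last lemma moves a projection along a surjection.

**Lemma 3.3** (Descent). *Let $f:\Omega^1\to\Omega^2$ be surjective, let $\mathscr G\subseteq\mathscr F$ be $\sigma$-algebras on $\Omega^2$, and let $K$ be a proper kernel from $f^{-1}(\mathscr G)$ into $f^{-1}(\mathscr F)$. Then*
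$$\bar K(f(\omega),\cdot)=f_*K(\omega,\cdot)$$
*defines a unique proper kernel $\bar K$ from $\mathscr G$ into $\mathscr F$.*

Appendix B.1 proves all three lemmas.

## 4 Existence and Uniqueness of Causal Structures

**Theorem 4.1** (BPS, Lemmas 6.4–6.6). *Let $\mathscr C^1$ be a causal space.*

**(i) Rigidity.** *Let $(\kappa,\rho)$ be a causal transformation from $\mathscr C^1$ to each of two causal spaces $\mathscr C^2$ and $\tilde{\mathscr C}^2$ on $(\Omega^2,\mathscr H^2)$. Then $\mathbb P^2=\tilde{\mathbb P}^2$, and for all $S\subseteq R$ and $A\in\mathscr H^2_R$,*
$$K^2_S(\cdot,A)=\tilde K^2_S(\cdot,A)$$
*holds $\mathbb P^2$-almost everywhere. It also holds $\kappa(\omega,\cdot)$-almost everywhere for every $\omega\in\Omega^1$.*

**(ii) Existence and uniqueness.** *Let $(f,\rho)$ be admissible, with $f$ and $\rho$ surjective. At most one causal space $\mathscr C^2$ on $(\Omega^2,\mathscr H^2)$ makes $(f,\rho)$ a causal transformation. One exists if and only if*
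$$K^1_{S'}(\cdot,f^{-1}A)\ \text{ is }f^{-1}(\mathscr H^2_S)\text{-measurable for all }S\subseteq T^2,\ A\in\mathscr H^2. \tag{6}$$

**(iii) Interventions.** *Let $(f,\rho):\mathscr C^1\to\mathscr C^2$ be a perfect abstraction and let $U\subseteq T^2$. Let $\mathbb L^1$ be a causal mechanism on $(\Omega^1,\mathscr H^1_{U'},\mathbb Q^1)$ such that*
$$L^1_{S'}(\cdot,f^{-1}A)\ \text{ is }f^{-1}(\mathscr H^2_S)\text{-measurable for all }S\subseteq U,\ A\in\mathscr H^2_U. \tag{7}$$
*Put $\mathbb Q^2=f_*\mathbb Q^1$. Then there is a unique causal mechanism $\mathbb L^2$ on $(\Omega^2,\mathscr H^2_U,\mathbb Q^2)$ with $L^2_S(f(\omega),\cdot)=f_*L^1_{S'}(\omega,\cdot)$ for all $S\subseteq U$ and $\omega$, and*
$$(f,\rho):(\mathscr C^1)^{\mathrm{do}(U',\mathbb Q^1,\mathbb L^1)}\longrightarrow(\mathscr C^2)^{\mathrm{do}(U,\mathbb Q^2,\mathbb L^2)}$$
*is a perfect abstraction.*

See Appendix B.2 for the proof.

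The statement is slightly stronger than what BPS prove. Part (ii) includes the necessity of (6). Condition (7) concerns only events of the form $f^{-1}A$, whereas BPS assume it for all events. The last sentence of (i) is not in their published text, although a commented-out remark in their arXiv source file anticipates it.

BPS print (i) for all $S\subseteq T^2$ and prove it for $S\subseteq R$. The two ranges coincide when $\rho$ is surjective. In general the restriction is needed.

**Example 4.2** (No Rigidity Outside the Image). Let $\lambda$ be uniform on $\{0,1\}$, and let $\mathscr C^1$ consist of one bit with law $\lambda$. Take $\Omega^2=\{0,1\}^2$ with points $(x,z)$, and put $\rho(1)=1$ and $\kappa(x,\cdot)=\delta_x\otimes\lambda$. For any law $\nu$ on $\{0,1\}$, define kernels at $(x,z)$ by
$$K^2_\emptyset=\lambda\otimes\lambda,\quad K^2_{\{1\}}=\delta_x\otimes\lambda,\quad K^2_{\{2\}}=\nu\otimes\delta_z,\quad K^2_{\{1,2\}}=\delta_x\otimes\delta_z.$$
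These are proper, so they define a causal space. The pair $(\kappa,\rho)$ is a causal transformation for every $\nu$: both sides of (2) are given by $\lambda\otimes\lambda$ for $S=\emptyset$, and by $\delta_x\otimes\lambda$ for $S=\{1\}$. Yet for $A=\{x=0\}\in\mathscr H^2_R$, the function $K^2_{\{2\}}(\cdot,A)$ is the arbitrary constant $\nu(\{0\})$.

## 5 Comparison with the Original Proofs

- **Rigidity.** BPS restrict to the event where one kernel is smaller than the other, integrate, use strict positivity to show that the event is null, and then exchange the two kernels. We keep their idea of combining (C2) with (2), but one test function gives the whole result in a single identity, (8).
- **Existence.** BPS apply the factorisation lemma event by event, assemble the resulting functions into a kernel, and verify each axiom by a separate calculation. Here the kernel is a pushforward probability measure from the start, and (C2) reduces to $f_*\delta_\omega=\delta_{f(\omega)}$. The factorisation lemma is not used.
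- **Interventions.** BPS factor $f$ through blocks of coordinates and carry out two changes of variables, one for the measure and one for the kernels. Here each factor of $M_SK_{S\cup U}$ commutes with $f$, so the product does too. No block maps are needed, and the measure is the case $S=\emptyset$.

The remaining results shorten in the same way. For products, the identity $\delta_{\omega_1}\otimes\delta_{\omega_2}=\delta_{(\omega_1,\omega_2)}$ replaces three monotone class arguments. For sources, the new proof needs neither determinism nor surjectivity.

## 6 Further Properties of Causal Transformations

The proofs for this section are collected in Appendix B.3.

### 6.1 Products, Compositions and Inclusions

**Lemma 6.1** (Products; BPS, Lemmas 3.2 and 3.3). *Let $\mathscr C^1$ and $\mathscr C^2$ be causal spaces with disjoint index sets. The measure $\mathbb P^1\otimes\mathbb P^2$ and the kernels $K_S=K^1_{S\cap T^1}\otimes K^2_{S\cap T^2}$ form a causal space. In it, $\mathscr H_{T^1}$ and $\mathscr H_{T^2}$ have no causal effect on each other and are sources of each other.*

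**Lemma 6.2** (Compositions; BPS, Lemma 6.1). *Let $(\kappa_1,\rho_1):\mathscr C^1\to\mathscr C^2$ and $(\kappa_2,\rho_2):\mathscr C^2\to\mathscr C^3$ be causal transformations, with $\rho_1$ surjective. Then $(\kappa_1\kappa_2,\rho_2\circ\rho_1)$ is a causal transformation.*

**Lemma 6.3** (Inclusions; BPS, Lemma 6.3). *Let $R\subseteq T^2$, and let $\mathscr C^1$ be the marginal of $\mathscr C^2$ on $\Omega^2_R$, obtained by restricting $\mathbb P^2$ and $(K^2_S)_{S\subseteq R}$ to $\mathscr H^2_R$. Let $p$ be a regular conditional distribution, under $\mathbb P^2$, of the other coordinates given those in $R$. Then $\kappa(x,\cdot)=\delta_x\otimes p(x,\cdot)$ and the inclusion $R\hookrightarrow T^2$ form a causal transformation.*

BPS consider acyclic SCMs on $\mathbb R^d$, where $p$ always exists.

### 6.2 Causal Effects and Sources

**Lemma 6.4** (Causal Effects; BPS, Lemmas 6.7 and 6.8). *Let $(f,\rho):\mathscr C^1\to\mathscr C^2$ be a perfect abstraction and let $U,V\subseteq T^2$. If $\mathscr H^1_{U'}$ has no causal effect on $\mathscr H^1_{V'}$, then $\mathscr H^2_U$ has none on $\mathscr H^2_V$. If $\mathscr H^2_U$ has an active causal effect on $\mathscr H^2_V$, then $\mathscr H^1_{U'}$ has one on $\mathscr H^1_{V'}$.*

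The final lemma extends Lemma 6.10 of BPS from perfect abstractions to all causal transformations.

**Lemma 6.5** (Sources). *Let $(\kappa,\rho):\mathscr C^1\to\mathscr C^2$ be a causal transformation and let $U,V\subseteq R$. If $\mathscr H^1_{U'}$ is a source of $\mathscr H^1_{V'}$, then $\mathscr H^2_U$ is a source of $\mathscr H^2_V$. In particular, if $\rho$ is surjective and $\mathscr H^1_{U'}$ is a global source, then so is $\mathscr H^2_U$.*

## 7 Conclusion

A causal mechanism is a family of projections, and a causal transformation intertwines two such families. Read in this way, each result of Buchholz, Park and Schölkopf takes a few lines, for arbitrary index sets and measurable spaces. Our proof of Theorem 4.1(iii) still uses a deterministic map, and it would be interesting to determine which stochastic transformations persist under interventions.

## A Background on Probability Theory

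We use three standard facts, valid on arbitrary measurable spaces (Çınlar, 2011, Chapter I). BPS use all three as well.

- **(F1)** A kernel from $\mathscr G$ into $\mathscr F$ maps $b\mathscr F$ into $b\mathscr G$ and is determined by its action on indicators. Compositions of kernels are kernels, and composition is associative.
- **(F2)** If $K$ and $L$ are kernels, so is $(x,y)\mapsto K(x,\cdot)\otimes L(y,\cdot)$.
- **(F3)** Probability measures that agree on a family closed under finite intersections agree on the $\sigma$-algebra it generates. In particular, a probability measure on $\mathscr H_{V\cup W}$ is determined by its values on the sets $B\cap C$ with $B\in\mathscr H_V$ and $C\in\mathscr H_W$.

## B Proofs

### B.1 Proofs for Section 3

**Proof of Lemma 3.1.** Fix $\omega$. The event $\{g=g(\omega)\}$ lies in $\mathscr G$ and contains $\omega$, so it has $K(\omega,\cdot)$-probability one. This gives (4), and (4) for indicators is (C2). Conversely, (C2) with $A=\Omega$ is properness. ∎

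**Proof of Lemma 3.2.** By (5), the integral in Definition 2.2 is $M_SK_{S\cup U}\mathbf 1_A(\omega)$. On $\mathscr H_S$, the measure $M_S(\omega,\cdot)$ is $\delta_{\omega_{S\setminus U}}\otimes\delta_{\omega_{S\cap U}}=\delta_{\omega_S}$. Both factors therefore fix $b\mathscr H_S$, so their composition is a proper kernel from $\mathscr H_S$ into $\mathscr H$. Finally, $M_\emptyset(\omega,\cdot)=\mathbb Q$ gives (C1). ∎

**Proof of Lemma 3.3.** For $A\in\mathscr F$ and $c\in\mathbb R$, there is $B\in\mathscr G$ with
$$\{K(\cdot,f^{-1}A)>c\}=f^{-1}B.$$
Hence the probability measure $f_*K(\omega,\cdot)$ depends on $\omega$ only through $f(\omega)$. Since $f$ is onto, $\bar K$ is uniquely defined at every point, and $\{\bar K(\cdot,A)>c\}=B$. So $\bar K$ is a kernel from $\mathscr G$ into $\mathscr F$. On $\mathscr G$ we have $\bar K(f(\omega),\cdot)=f_*\delta_\omega=\delta_{f(\omega)}$. ∎

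### B.2 Proof of Theorem 4.1

**(i)** By (1), $\mathbb P^2=\mathbb P^1\kappa=\tilde{\mathbb P}^2$. Put $g=(K^2_S-\tilde K^2_S)\mathbf 1_A\in b\mathscr H^2_S$ and $h=g\mathbf 1_A\in b\mathscr H^2_R$. By (4) and then (2),
$$\kappa(g^2)=\kappa\,(K^2_S-\tilde K^2_S)h=K^1_{S'}\kappa h-K^1_{S'}\kappa h=0. \tag{8}$$
Thus $g=0$ almost everywhere for each $\kappa(\omega,\cdot)$, and hence for $\mathbb P^1\kappa=\mathbb P^2$.

**(ii)** Suppose that $\mathscr C^2$ exists. Since $f$ and $\rho$ are onto, (3) determines every $K^2_S$, including $K^2_\emptyset=\mathbb P^2$. It also gives $K^1_{S'}(\cdot,f^{-1}A)=K^2_S(\cdot,A)\circ f$, which implies (6).

Conversely, (6) says that $K^1_{S'}$ restricts to a kernel from $f^{-1}(\mathscr H^2_S)$ into $f^{-1}(\mathscr H^2)$. The restriction is proper because $f^{-1}(\mathscr H^2_S)\subseteq\mathscr H^1_{S'}$. Lemma 3.3 gives proper kernels $K^2_S$ satisfying (3), with $K^2_\emptyset$ constantly equal to $\mathbb P^2:=f_*\mathbb P^1$. By Lemma 3.1 they form the required causal space.

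**(iii)** In the same way, (7) and Lemma 3.3, with $\mathscr G=\mathscr H^2_S$ and $\mathscr F=\mathscr H^2_U$, give the unique mechanism $\mathbb L^2$.

Fix $S\subseteq T^2$ and write $\kappa h=h\circ f$. Let $M^1_{S'}$ and $M^2_S$ be the kernels (5) of the two interventions. For $B\in\mathscr H^2_{S\setminus U}$ and $C\in\mathscr H^2_U$, admissibility gives $f^{-1}B\in\mathscr H^1_{S'\setminus U'}$ and $f^{-1}C\in\mathscr H^1_{U'}$. Hence
$$M^1_{S'}\big(\omega,f^{-1}(B\cap C)\big)=\mathbf 1_B(f(\omega))\,L^1_{S'\cap U'}(\omega,f^{-1}C)=M^2_S\big(f(\omega),B\cap C\big).$$
By (F3), $M^1_{S'}\kappa=\kappa M^2_S$ on $b\mathscr H^2_{S\cup U}$. Together with (2), this gives
$$M^1_{S'}K^1_{S'\cup U'}\,\kappa=M^1_{S'}\,\kappa\,K^2_{S\cup U}=\kappa\,M^2_SK^2_{S\cup U}.$$
By Lemma 3.2, this is (2) for the intervened spaces, and its case $S=\emptyset$ is (1). Admissibility and surjectivity are unaffected by the intervention. ∎

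### B.3 Proofs for Section 6

**Proof of Lemma 6.1.** By (F2), $K_S$ is a kernel from $\mathscr H_S$ into $\mathscr H$. On $\mathscr H_S$ it equals $\delta_{\omega_1}\otimes\delta_{\omega_2}=\delta_{(\omega_1,\omega_2)}$, so it is proper. Also $K_\emptyset=\mathbb P^1\otimes\mathbb P^2$.

For $A\in\mathscr H^2$ we have $K_S(\omega,\Omega^1\times A)=K^2_{S\cap T^2}(\omega_2,A)$, which does not change when $T^1$ is removed from $S$. For $S=T^1$ it equals $\mathbb P^2(A)$, which by independence is the conditional probability of $\Omega^1\times A$ given $\mathscr H_{T^1}$. The other direction is symmetric. ∎

**Proof of Lemma 6.2.** Let $R=\rho_2(T^2)$ and $S\subseteq R$. Put $S_2=\rho_2^{-1}(S)$ and $S_1=\rho_1^{-1}(S_2)$. Since $\rho_1$ is onto, admissibility and (2) for $\kappa_1$ apply to every subset of $T^2$ and to all of $b\mathscr H^2$. So $\kappa_1\kappa_2$ maps $b\mathscr H^3_S$ through $b\mathscr H^2_{S_2}$ into $b\mathscr H^1_{S_1}$, and on $b\mathscr H^3_R$,
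$$K^1_{S_1}\kappa_1\kappa_2=\kappa_1K^2_{S_2}\kappa_2=\kappa_1\kappa_2K^3_S.$$
Finally, $\mathbb P^1\kappa_1\kappa_2=\mathbb P^2\kappa_2=\mathbb P^3$. ∎

**Proof of Lemma 6.3.** Identify $b\mathscr H^2_R$ with $b\mathscr H^1$. On this space $\kappa$ is the identity and $K^1_S=K^2_S$ for $S\subseteq R$, which gives admissibility and (2). Equation (1) is the defining property of $p$. ∎

**Proof of Lemma 6.4.** For $A\in\mathscr H^2_V$ we have $f^{-1}A\in\mathscr H^1_{V'}$, and (3) gives
$$\big[(K^2_S-K^2_{S\setminus U})\mathbf 1_A\big]\circ f=(K^1_{S'}-K^1_{S'\setminus U'})\mathbf 1_{f^{-1}A}.$$
Since $f$ is onto, the bracket vanishes identically exactly when the right side does. Arbitrary $S$ gives the first claim, and $S=U$ gives the second. ∎

**Proof of Lemma 6.5.** In any causal space, (C2) gives
$$(\mathbb PK_U)(B\cap A)=\int_BK_U\mathbf 1_A\,d\mathbb P\qquad(B\in\mathscr H_U,\ A\in\mathscr H_V).$$
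Being a source means that the right side always equals $\mathbb P(B\cap A)$. So by (F3), $\mathscr H_U$ is a source of $\mathscr H_V$ if and only if $\mathbb PK_U=\mathbb P$ on $\mathscr H_{U\cup V}$.

Now let $h\in b\mathscr H^2_{U\cup V}$. Admissibility gives $\kappa h\in b\mathscr H^1_{U'\cup V'}$. By (1), (2) and the hypothesis,
$$\mathbb P^2K^2_Uh=\mathbb P^1\kappa K^2_Uh=\mathbb P^1K^1_{U'}\kappa h=\mathbb P^1\kappa h=\mathbb P^2h.$$
For global sources, take $V=T^2$. ∎
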